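\documentclass[journal]{IEEEtran}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[sort,compress]{cite}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathbf{G}}

\title{Closure Under Union and Computability in Decentralized
Supervisory Control of Discrete-Event Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which observational properties can have computable supremal
sublanguages in decentralized supervisory control. First we classify the
union-closed families of conjunctively coobservable languages: each disabling
decision can be left to a single supervisor, the same for the whole family.
We then consider all union-closed properties that hold for the regular
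conormal languages and can be implemented by fusing finite-valued local
decisions, under any fusion rule. Fix an architecture, and let plants use
additional uncontrollable events with the existing patterns of observation.
Some such property has a computable supremal controllable and nonblocking
behavior if and only if there is a \emph{pivot}: a supervisor such that every
commonly observed controllable event has a controller observing all the events
that this supervisor observes. Without a pivot, for every such property,
nonemptiness is undecidable and a regular supremal behavior may fail to exist
even for a prefix-closed specification. This applies to conormality, relative
coobservability and strong disjunctive coobservability. Finally, if two
supervisors with incomparable observations each have a private controllable
event hidden from the other, then no terminating algorithm of any kind finds a
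nonblocking solution whenever a relatively coobservable one exists.
\end{abstract}

\section{Introduction}

Cai, Zhang and Wonham \cite{CZW16} proposed \emph{relative coobservability} as
a decentralized counterpart of relative observability \cite{CZW15}. They
sought a property that is weaker than conormality, guarantees the existence of
decentralized supervisors, and has a supremal sublanguage that can be
computed. Coobservability \cite{RW92} does not serve, since it is not closed
under union. Weak conormality \cite{TU02}, strong local observability and
strong disjunctive coobservability \cite{TKU05} are other union-closed
candidates. Two matters are left unsettled in \cite{CZW16}. No finitely
convergent algorithm was available for the weaker candidates, and closure under
union appeared to forbid any inconsistency among local decisions.

In this paper we treat all candidates together. We first classify the
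union-closed families of conjunctively coobservable languages
(Theorem~\ref{thm:class}). Local decisions may be inconsistent, but each
disabling decision can be delegated to one supervisor throughout the family.
If every controllable event is observed by all supervisors and controlled by
only one, then relative coobservability with respect to the plant is the
weakest union-closed property between conormality and coobservability.

Our main result (Theorem~\ref{thm:main}) determines when a computable
candidate exists. By a \emph{concept} we mean any property that is closed
under finite unions, holds for the regular conormal languages, and can be
implemented by fusing finite-valued decisions of the controllers of each
event. The fusion rule is arbitrary, so the conjunctive, disjunctive,
conditional and inference-based schemes \cite{RW92,YL02,YL04,KT07} are all
included. We fix an architecture and let plants use additional uncontrollable
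events, each with the same observers as an existing event. Then some concept
has a computable supremal controllable and nonblocking behavior exactly when
the architecture has a \emph{pivot} (Definition~\ref{def:pivot}). With a
pivot, centralized normality for that supervisor does the job. Without one,
nonemptiness is undecidable for \emph{every} concept, and on one prefix-closed
instance no concept has a regular supremal behavior.

The architecture of the Guideway example in \cite{CZW16} has no pivot. Hence
the missing algorithms for weak conormality and strong disjunctive
coobservability do not exist. Neither does a general algorithm for relative
coobservability, contrary to the termination claims in \cite{CZW16}; we give a
four-state counterexample. For architectures in which two supervisors with
incomparable observations each have a private controllable event hidden from
the other, we further show that giving up closure under union does not help to
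match relative coobservability (Theorem~\ref{thm:promise}).

We note that the existence of nonblocking decentralized supervisors is
undecidable, by results of Tripakis \cite{Tri04} and Thistle \cite{Thi05}.
Those results leave room for computable sufficient conditions, which is what
the concepts above were meant to supply. Indeed, the instances in our proof of
Theorem~\ref{thm:main} all have simple coobservable solutions
(Remark~\ref{rem:easy}), so the undecidability is caused by closure under
union itself. Yin \cite{Yin26} has shown that exact realization of a given
language is undecidable under the XOR fusion rule. Komenda and Masopust
\cite{KM15} compute coobservable sublanguages by adding communication, which
changes the architecture.

Note also that encoding a computation in a chain of lookalike strings is a
known idea. It is used for common knowledge in \cite{Mey98}, for consensus
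games in \cite{BB15}, and in \cite{Yin26}. To handle shared events under an
unknown fusion rule, we combine it with the discrepancy bound of Babai, Nisan
and Szegedy \cite{BNS92} from multiparty communication complexity.

Section~\ref{sec:class} contains the classification.
Section~\ref{sec:sup} states the main theorem and proves its positive part,
and Section~\ref{sec:neg} proves its negative part.
Section~\ref{sec:promise} treats arbitrary algorithms.
Section~\ref{sec:guide} returns to the Guideway, and Section~\ref{sec:concl}
concludes.

\section{Union-Closed Families of Coobservable Languages}\label{sec:class}

The plant is a finite nonblocking generator $\G$ over an event set $\Sigma$,
with closed behavior $L$ and marked behavior $L_m$. Thus $L=\overline{L_m}$,
where the bar denotes prefix closure. Supervisor $i\in\I=\{1,\dots,N\}$
observes $\Sigma_{o,i}\subseteq\Sigma$ through the natural projection $P_i$,
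and controls $\Sigma_{c,i}\subseteq\Sigma$. Let
$\Sigma_c=\bigcup_i\Sigma_{c,i}$ and $\Sigma_u=\Sigma\setminus\Sigma_c$. The
\emph{controllers} of an event $\sigma$ are the members of
$\I(\sigma)=\{i\mid\sigma\in\Sigma_{c,i}\}$. The events in
$\Sigma_p=\bigcap_i\Sigma_{o,i}$ are \emph{public}.

The properties below depend only on the closure of a language, so we state
them for closed $M\subseteq L$. The language $M$ is \emph{controllable} if
$M\Sigma_u\cap L\subseteq M$. It is \emph{conormal} \cite{RW92,CZW16} if
\[
P_i^{-1}P_i(M)\cap L=M\qquad\text{for all } i\in\I .
\]

Fix an ambient language $C\subseteq L_m$ and let $M\subseteq\overline C$. A
\emph{step} is a pair $(s,\sigma)$ with $s\in\overline C$,
$\sigma\in\Sigma_c$ and $s\sigma\in L$. A controller $i\in\I(\sigma)$
\emph{supports} this step in $M$ if $s'\sigma\in M$ for some $s'$ with
$P_i(s')=P_i(s)$. We also say that the index $0$ supports the step if
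$s\in M$. In these terms:
\begin{itemize}
\item $M$ is (conjunctively) \emph{coobservable} \cite{RW92} if $s\sigma\in M$
whenever \emph{all} of $\I(\sigma)\cup\{0\}$ support $(s,\sigma)$;
\item $M$ is \emph{relatively coobservable} \cite{CZW16} if $s\sigma\in M$
whenever \emph{some} member of $\I(\sigma)$ supports $(s,\sigma)$.
\end{itemize}
Conormality implies relative coobservability, which implies coobservability
\cite{CZW16}.

\begin{defn}
A \emph{delegation} is a map $d$ that assigns to each step $(s,\sigma)$ an
index in $\I(\sigma)\cup\{0\}$. Let $\mathcal O_d$ be the family of closed
$M\subseteq\overline C$ such that $s\sigma\in M$ whenever $d(s,\sigma)$
supports $(s,\sigma)$ in $M$.
\end{defn}

Thus $d(s,\sigma)=i$ makes supervisor $i$ responsible for disabling $\sigma$
after $s$, and $d(s,\sigma)=0$ means that $\sigma$ is never disabled there.

\begin{thm}\label{thm:class}
Each $\mathcal O_d$ consists of coobservable languages and is closed under
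arbitrary unions. Conversely, every family of closed coobservable sublanguages
of $\overline C$ that is closed under finite unions is contained in some
$\mathcal O_d$.
\end{thm}

\begin{proof}
If all indices support a step, then so does the delegated one. Hence the
members of $\mathcal O_d$ are coobservable. An index supports a step in a
union if and only if it does so in one of the united languages. Hence
$\mathcal O_d$ is closed under unions.

For the converse, fix a step $(s,\sigma)$. Suppose that for each
$i\in\I(\sigma)\cup\{0\}$ the family has a member $M_i$ in which $i$ supports
the step although $s\sigma\notin M_i$. In the member $\bigcup_iM_i$ all
indices support the step and $s\sigma$ is absent, contrary to coobservability.
So some index $i$ has no such $M_i$. Set $d(s,\sigma)=i$.
\end{proof}

The relatively coobservable languages are those lying in $\mathcal O_d$ for
every $d$ that avoids $0$. When events are shared, a single $\mathcal O_d$ can
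be strictly larger. For example, let
$L=\overline C=\overline{\{\alpha\sigma,\beta\sigma\}}$,
$\Sigma_{c,1}=\Sigma_{c,2}=\{\sigma\}$, $\Sigma_{o,1}=\{\alpha,\sigma\}$ and
$\Sigma_{o,2}=\{\sigma\}$. Then $\overline{\{\alpha\sigma,\beta\}}$ lies in
$\mathcal O_d$ for $d\equiv1$, but is not relatively coobservable. So closure
under union does not require consistent local decisions. For unshared public
events, however, the definition in \cite{CZW16} cannot be improved.

\begin{cor}
Let $\overline C=L$, and let every controllable event be public and have
exactly one controller. Then the relatively coobservable languages form the
largest union-closed family of closed coobservable languages that contains the
regular conormal ones.
\end{cor}

\begin{proof}
Such a family lies in some $\mathcal O_d$. For a step $(s,\sigma)$, the
strings of $L$ with at most as many public events as $s$ form a regular
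conormal language. It contains $s$ but not $s\sigma$, so $d(s,\sigma)\ne0$.
Therefore $d(s,\sigma)$ is the unique controller of $\sigma$.
\end{proof}

\section{Supremal Sublanguages and Algorithms}\label{sec:sup}

From now on the fusion rule is arbitrary.

\begin{defn}\label{def:dec}
A closed $M\subseteq L$ is \emph{decentralizable} if for each
$\sigma\in\Sigma_c$ there are a finite set $\Delta$, maps
$\varphi_i:\Sigma_{o,i}^*\to\Delta$ for $i\in\I(\sigma)$, and a map
$\psi:\Delta^{\I(\sigma)}\to\{0,1\}$ such that
\[
s\sigma\in M\iff\psi\big((\varphi_i(P_is))_{i\in\I(\sigma)}\big)=1
\]
for all $s\in M$ with $s\sigma\in L$.
\end{defn}

The set $\Delta$ and the maps may depend on $M$, and the maps need not be
computable. A coobservable language is decentralizable: let $\varphi_i$ report
whether $i$ supports the step, and let $\psi$ be conjunction.

An \emph{architecture} is an event set together with the subsets
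$(\Sigma_{o,i},\Sigma_{c,i})_{i\in\I}$. A \emph{copy} of an event $x$ is a new
uncontrollable event observed by exactly the supervisors that observe $x$. An
\emph{instance} of the architecture consists of a plant $\G$ over its events
and finitely many copies, and a regular specification $K\subseteq L_m$. Adding
copies changes neither the controllable events nor the inclusions among the
sets $\Sigma_{o,i}$.

A \emph{solution} of an instance is a language $K'\subseteq K$ that is
$L_m$-closed (that is, $\overline{K'}\cap L_m=K'$) and whose closure is
controllable and decentralizable. The nonempty solutions are the marked
behaviors within $K$ that nonblocking decentralized supervisors can achieve.

\begin{defn}\label{def:concept}
A \emph{concept} $\F$ for an architecture assigns to each instance a family
$\F(\G,K)$ of closed sublanguages of $\overline K$ such that
\begin{itemize}
\item[(C1)] every member is decentralizable;
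\item[(C2)] every regular, closed, conormal sublanguage of $\overline K$ is a
member;
\item[(C3)] the union of two members is a member.
\end{itemize}
An \emph{$\F$-solution} is a solution whose closure is a member. The concept
is \emph{effective} if every instance has a greatest $\F$-solution, and an
algorithm computes a finite generator for it from $\G$ and $K$.
\end{defn}

The family may depend on the instance in any way whatever. Conormality is a
concept, and so is relative coobservability for any choice of ambient
languages $C\supseteq K$. By the implications collected in \cite{CZW16}, so
are weak conormality, strong local observability and strong disjunctive
coobservability.

\begin{defn}\label{def:pivot}
Supervisor $j$ is a \emph{pivot} if every $\sigma\in\Sigma_c\cap\Sigma_p$ has
a controller $i$ with $\Sigma_{o,j}\subseteq\Sigma_{o,i}$.
\end{defn}

Two supervisors have no pivot exactly when their observable sets are
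incomparable and each is the sole controller of some public event.

\begin{thm}\label{thm:main}
An architecture has an effective concept if and only if it has a pivot. If it
has a pivot, the concept can be chosen to imply conjunctive coobservability.
If it has no pivot, then:
\begin{itemize}
\item[(a)] for every concept $\F$, it is undecidable whether an instance has a
nonempty $\F$-solution;
\item[(b)] there is an instance with $L_m=L$ and $K=\overline K$ on which no
concept $\F$ has a regular greatest $\F$-solution.
\end{itemize}
\end{thm}

\begin{proof}[Proof when there is a pivot]
Let $j$ be a pivot. Let $\F(\G,K)$ consist of the closed
$M\subseteq\overline K$ such that
\begin{equation}\label{eq:pivot}
P_j^{-1}P_j(M)\cap L=M,\qquad
M(\Sigma\setminus\Sigma_p)\cap L\subseteq M .
\end{equation}
Both conditions are preserved by unions. Both hold for conormal $M$, since an
event that is not public is erased by some $P_i$.

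To check coobservability, suppose that all of $\I(\sigma)\cup\{0\}$ support
$(s,\sigma)$. If $\sigma$ is not public, the second condition in
(\ref{eq:pivot}) gives $s\sigma\in M$. Otherwise choose a controller $i$ with
$\Sigma_{o,j}\subseteq\Sigma_{o,i}$. There is $s'\sigma\in M$ with
$P_i(s')=P_i(s)$. Then $P_j(s'\sigma)=P_j(s\sigma)$, and the first condition
gives $s\sigma\in M$.

For effectiveness we use the following centralized result \cite{CM89,Moor12}.
For one projection $P$ and any set of uncontrollable events, a regular
language has a supremal sublanguage whose closure $M$ is controllable and
satisfies $P^{-1}P(M)\cap L=M$, and this sublanguage is regular and
computable. Apply it with $P_j$ and $\Sigma_u\cup(\Sigma\setminus\Sigma_p)$ to
$K_0=K\setminus(L_m\setminus K)\Sigma^*$, the greatest $L_m$-closed
sublanguage of $K$. The result $K'$ contains every $\F$-solution. By
supremality $K'=\overline{K'}\cap K_0=\overline{K'}\cap L_m$, so $K'$ is
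itself an $\F$-solution.
\end{proof}

\begin{rem}\label{rem:finite}
The finiteness of $\Delta$ is needed. Take public events $\sigma,\rho$ with
$\I(\sigma)=\{1,2,3\}$ and $\I(\rho)=\{4\}$, and no other controllable events.
Let supervisor $4$ also observe $x_1,x_2,x_3$. Let each supervisor $i\le3$
also observe a private event and the two $x_l$ with $l\ne i$. There is no
pivot. Yet a string is determined by its projections onto pairs of events, so
$P_1(s),P_2(s),P_3(s)$ together determine $P_4(s)$. If entire observations
could be fused, (\ref{eq:pivot}) with $j=4$ could be implemented. The proof of
the negative part must therefore limit what finite messages convey.
\end{rem}

\section{Architectures Without a Pivot}\label{sec:neg}

Assume that there is no pivot. For each $j\in\I$ choose a public controllable
event $\sigma_j$ such that
\begin{equation}\label{eq:nopivot}
\Sigma_{o,j}\not\subseteq\Sigma_{o,i}\qquad\text{for all }i\in\I(\sigma_j).
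\end{equation}
The $\sigma_j$ need not be distinct. We build a plant that shows each
supervisor $j$ a vertex $c_j$ of a graph. The vertex is split into shares, and
each controller of $\sigma_j$ misses a share. Closure under union will then
force enablement to spread along the edges of the graph.

\subsection{The plant}

A \emph{word graph} is a triple $(E,S,B)$. Here $S,B\subseteq\{0,1\}^+$ are
regular, and $E$ is a reflexive symmetric relation on $\{0,1\}^+$ that relates
only words of equal length. We require $E$ to be recognized by a finite
automaton reading both words letter by letter. \emph{Components} are the
connected components of $E$.

\begin{lem}\label{lem:tm}
From a deterministic Turing machine one can construct a word graph with the
following properties. If the machine rejects the blank tape, some component
meets both $S$ and $B$. If it accepts, the union of the components that meet
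$S$ is regular and disjoint from $B$.
\end{lem}

\begin{proof}
Take the machine to have one semi-infinite tape, and record its history as in
\cite{Ben73}. A \emph{record} of length $n$ has two tracks. The first holds a
configuration on $n$ cells. The second holds a list of transitions, padded
with blanks. The successor of a record is obtained by executing the applicable
transition and appending it to the list, provided both fit in $n$ cells.

This partial map can be checked letter by letter. It is injective, because the
last transition listed tells how to undo the move. Let $S$ consist of the
records with the initial configuration and an empty list. They have no
predecessors, so the component of each is its forward orbit. Let $B$ consist
of the records in the rejecting state. Code letters by binary blocks of equal
length, and let $E$ be the reflexive symmetric closure of the successor map.

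If the machine rejects, the orbit of a sufficiently long initial record meets
$B$. If it accepts, no orbit from $S$ meets $B$. In that case the orbits of
all sufficiently long initial records are finite and agree up to trailing
blanks, so the union of the orbits is regular.
\end{proof}

Fix a word graph. For each $j\in\I$, each original event $x\in\Sigma_{o,j}$
and each $b\in\{0,1\}$, introduce a copy $[x,j,b]$ of $x$. Introduce also
three copies $\#,\tau,\bot$ of a public event.

A \emph{$j$-group} is a string with one event $[x,j,b_x]$ for each original
$x\in\Sigma_{o,j}$, in a fixed order. Its \emph{weight} is $\prod_xb_x$. A
\emph{row} consists of any number of $1$-groups, then any number of
$2$-groups, and so on up to $N$, followed by $\#$. For a string $w$ of
$n\ge1$ rows, define $c_j(w)\in\{0,1\}^n$ as follows: its $p$th bit is the
sum, modulo $2$, of the weights of the $j$-groups in row $p$. The
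\emph{value} of $w$ is $(c_1(w),\dots,c_N(w))$. Let
\[
W=\{w\mid (c_i(w),c_j(w))\in E\text{ for all }i,j\in\I\}.
\]
A finite automaton can compute the value row by row, so $W$ is regular. For
$w\in W$, all the $c_j(w)$ lie in one component, and $P_j(w)$ determines
$c_j(w)$.

Let $\pi_t$ be the prefix of length $t$ of the periodic sequence
$(\tau\sigma_1\cdots\sigma_N)^\omega$. Define the instance by
\begin{align*}
K&=\{w\pi_t\mid w\in W,\ t\ge1,\text{ and}\\
 &\hspace{1.6cm} c_1(w)\notin S\text{ or }N+1\text{ divides }t\},\\
L_m&=K\cup\{w\pi_2\bot\mid w\in W,\ c_1(w)\in B\},
\end{align*}
and $L=\overline{L_m}$. Then $\overline K$ consists of all prefixes of the
strings $w\pi_t$ with $w\in W$, that is, of the strings of $L$ without $\bot$.
The \emph{closed variant} of the instance has the same $L$, all strings
marked, and specification $\overline K$.

For $t\ge1$, and for a union $Y$ of components, put
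\begin{align*}
T_t&=\overline{W\pi_t},\\
M_Y&=T_1\cup\{w\pi_t\mid w\in W,\ c_1(w)\in Y,\ t\ge1\}.
\end{align*}

\begin{lem}\label{lem:conormal}
Let $Y$ be regular. Then $T_t$ and $M_Y$ are regular, closed, conormal
sublanguages of $\overline K$. If $Y\cap B=\emptyset$, then $M_Y$ is
controllable.
\end{lem}

\begin{proof}
Regularity, closedness and inclusion in $\overline K$ are clear. Let
$s,s'\in L$ with $P_j(s)=P_j(s')$. The two strings have the same public
events, so $s\in T_t$ implies $s'\in T_t$. If $s=w\pi_t$ with $t\ge1$, then
$s'=w'\pi_t$ with $w'\in W$ and $c_j(w')=c_j(w)$. Hence $c_1(w')$ and $c_1(w)$
lie in the same component, and $s\in M_Y$ implies $s'\in M_Y$.

The plant can leave $M_Y$ only by the controllable event $\sigma_1$ after some
$w\tau$, or by $\bot$ after some $w\pi_2$ with $c_1(w)\in Y\cap B$.
\end{proof}

\subsection{What finite messages convey}

Let $Z$ be a set of $k\ge1$ elements, and let $z=(z_x)_{x\in Z}$ be
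independent, uniformly random $n\times m$ binary matrices. Define
$g(z)\in\{0,1\}^n$ by
\[
g_p(z)=\sum_{q=1}^m\prod_{x\in Z}z_x(p,q)\pmod 2 .
\]
A \emph{cylinder intersection} is a set $\bigcap_{x\in Z}D_x$ of tuples $z$,
where membership in $D_x$ does not depend on $z_x$. The next lemma is a form
of the bound for the generalized inner product in \cite{BNS92}. We include the
standard argument.

\begin{lem}\label{lem:bns}
Fix $k,n,R\ge1$ and $\varepsilon>0$. For all sufficiently large $m$, every
$c\in\{0,1\}^n$ has $\Pr(g=c)>0$, and
\[
|\Pr(U\mid g=c)-\Pr(U)|\le\varepsilon
\]
for every disjoint union $U$ of at most $R$ cylinder intersections.
\end{lem}

\begin{proof}
Let $D$ be a cylinder intersection, let $0\ne u\in\{0,1\}^n$, and put
$F=(-1)^{u\cdot g}$. For each $x\in Z$ in turn, apply the Cauchy--Schwarz
inequality to the average over the variables other than $z_x$. This removes
the factors coming from $D_x$ and duplicates $z_x$. We obtain
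\[
\big|\mathbb E[1_DF]\big|^{2^k}\le
\mathbb E\prod_{\nu\in\{0,1\}^Z}F\big((z_x^{\nu_x})_{x\in Z}\big),
\]
where $z^0,z^1$ are independent copies of $z$. The product equals
\[
\prod_{p:\,u_p=1}\ \prod_{q=1}^m(-1)^{\prod_x(z_x^0(p,q)+z_x^1(p,q))}.
\]
It has at least $m$ independent factors, each of mean $1-2^{1-k}$. Hence
$|\mathbb E[1_DF]|\le\eta$, where $\eta=(1-2^{1-k})^{m/2^k}$.

Since $1_{g=c}=2^{-n}\sum_u(-1)^{u\cdot c}(-1)^{u\cdot g}$, it follows that
\[
|\Pr(U,\ g=c)-2^{-n}\Pr(U)|\le R\eta .
\]
Taking the whole space for $D$ likewise gives $|\Pr(g=c)-2^{-n}|\le\eta$. Once
$\eta<2^{-n}$, the difference in the statement is therefore at most
$(R+1)\eta/(2^{-n}-\eta)$. This tends to $0$ as $m\to\infty$.
\end{proof}

\subsection{Propagation}

For a closed $M\subseteq\overline K$, write
\[
A_t=\{w\in W\mid w\pi_t\in M\},\qquad A_\infty=\bigcap_{t\ge1}A_t .
\]
The sets $A_t$ decrease as $t$ increases.

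\begin{prop}\label{prop:spread}
Let $M$ be a member of any concept, on the instance or its closed variant.
Suppose that every $w\in W$ of value $(c,\dots,c)$ lies in $A_\infty$. Then
for each $e$ in the component of $c$ there is $w\in A_2$ with $c_1(w)=e$. In
particular, if $M$ is controllable, this component is disjoint from $B$.
\end{prop}

\begin{proof}
Let $n=|c|$. Follow an $E$-path from $c$ to $e$, moving the $N$ coordinates
across each edge one at a time. This gives values
\[
v_0=(c,\dots,c),\ v_1,\ \dots,\ v_\ell=(e,\dots,e).
\]
The entries of each $v_r$ are pairwise $E$-related, and $v_r$ agrees with
$v_{r-1}$ outside one coordinate $j_r$. By reflexivity we may assume
$\ell\ge1$. Choose $t_1>\dots>t_\ell\ge2$ such that
$\pi_{t_r}=\pi_{t_r-1}\sigma_{j_r}$.

Fix $r$, and write $t=t_r$ and $j=j_r$. By Lemma~\ref{lem:conormal}, (C2) and
(C3), the language $M\cup T_{t-1}$ is a member. By (C1) it is decentralizable.
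It contains $w\pi_{t-1}$ for \emph{every} $w\in W$, and it contains $w\pi_t$
exactly when $w\in A_t$. Definition~\ref{def:dec} for $\sigma_j$ therefore
provides finite-valued maps such that, for all $w\in W$,
\begin{equation}\label{eq:msg}
w\in A_t\iff
\psi\big((\varphi_i(P_i(w\pi_{t-1})))_{i\in\I(\sigma_j)}\big)=1 .
\end{equation}
Let $R$ bound the number of message tuples in (\ref{eq:msg}) for all
$r\le\ell$. Choose $\varepsilon<1/(2\ell)$. Then choose $m$ so large that
Lemma~\ref{lem:bns} holds whenever $Z$ is the set of original events in one of
the $\Sigma_{o,j}$.

Consider the strings with $n$ rows and exactly $m$ groups of each kind per
row. Such a string is specified by tuples of matrices
$z^{(1)},\dots,z^{(N)}$, where $z_x^{(j)}(p,q)$ is the bit carried by $x$ in
the $q$th $j$-group of row $p$. Its value has entries $c_j=g(z^{(j)})$. Let
$\mu_r$ be the uniform distribution on those strings whose value is $v_r$.
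They all belong to $W$, and the $z^{(j)}$ are independent under $\mu_r$.

Again fix $r$ and $j=j_r$. The tuples $z^{(i)}$ with $i\ne j$ have the same
joint distribution under $\mu_{r-1}$ and $\mu_r$. Fix them, and let $U$ be the
set of all $z^{(j)}$ for which the right side of (\ref{eq:msg}) holds. That
condition is meaningful even for strings outside $W$. By (\ref{eq:nopivot}),
each controller $i$ of $\sigma_j$ fails to observe some $x\in\Sigma_{o,j}$, so
its message does not depend on $z_x^{(j)}$. Prescribing all the messages
therefore defines a cylinder intersection, and $U$ is a disjoint union of at
most $R$ of these.

By Lemma~\ref{lem:bns}, the probabilities of $U$ conditional on the $j$th
entries of $v_{r-1}$ and of $v_r$ differ by at most $2\varepsilon$. Averaging
over the fixed tuples and using (\ref{eq:msg}), we get
\[
\mu_r(A_{t_r})\ge\mu_{r-1}(A_{t_r})-2\varepsilon .
\]
Now $\mu_0(A_{t_1})=1$ and
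$A_{t_1}\subseteq\dots\subseteq A_{t_\ell}\subseteq A_2$. Hence
$\mu_\ell(A_2)\ge1-2\ell\varepsilon>0$, and the required $w$ exists.

If $e\in B$, then $w\pi_2\in M$ has the uncontrollable continuation
$w\pi_2\bot\in L\setminus\overline K$. So $M$ is not controllable.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a) and (b)}

\emph{(a)} Given a Turing machine, build the instance from the word graph of
Lemma~\ref{lem:tm}.

Suppose that the machine accepts. Let $Y$ be the union of the components that
meet $S$. By Lemma~\ref{lem:conormal} and (C2), $M_Y$ is a controllable
member. Each of its strings extends within $M_Y$ to a string of $K$. Indeed,
if $c_1(w)\notin Y$ then $w\tau\in K$, and otherwise $M_Y$ contains every
$w\pi_t$. So $M_Y\cap K=M_Y\cap L_m$ has closure $M_Y$, and is a nonempty
$\F$-solution.

Suppose that the machine rejects, and that $M$ is the closure of a nonempty
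$\F$-solution. All copies are uncontrollable, so $W\tau\subseteq M$. Let
$w\in W$ with $c_1(w)\in S$. Any $w\pi_t\in M$ with $t\ge1$ extends within $M$
to some $w\pi_{t'}\in K$. Then $N+1$ divides $t'$, so the next event is the
uncontrollable $\tau$, and $w\pi_{t'+1}\in M$. By induction $w\in A_\infty$.
Proposition~\ref{prop:spread} now shows that no component meets both $S$ and
$B$, contrary to Lemma~\ref{lem:tm}. So there is no nonempty $\F$-solution.

No recursive set contains all machines that accept the blank tape and none
that reject it \cite{Rog67}. This proves (a), and hence that $\F$ is not
effective.

\emph{(b)} Let $E$ relate two words if they are equal or differ by a swap of
adjacent letters. Let $B=(01)^+$ and $S=\emptyset$. Every component is finite.
The component of $c$ meets $B$ exactly when $c$ is \emph{balanced}, that is,
has equally many zeros and ones.

Take the closed variant, and suppose that some concept has a regular greatest
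$\F$-solution $M$. Since all strings are marked, $M$ is closed. For $w\in W$,
membership in $A_\infty$ depends only on the state that $w$ reaches in a
deterministic automaton for $M$. So $A_\infty$ is regular. Let $X$ be the set
of $c$ such that some $w\in W\setminus A_\infty$ has value $(c,\dots,c)$. It
is the image of a regular set under a finite transducer, so it is regular.

If $c$ is balanced, then $c\in X$ by Proposition~\ref{prop:spread}. If $c$ is
not balanced, its component $Y$ is finite and disjoint from $B$. Then $M_Y$ is
an $\F$-solution, so $M_Y\subseteq M$ and $c\notin X$. Thus $X$ is the set of
nonempty balanced words, which is not regular. This contradiction completes
the proof of Theorem~\ref{thm:main}. \hfill$\square$

\begin{rem}\label{rem:nocontrol}
Controllability enters (b) only to exclude the strings $w\pi_2$ with
$c_1(w)\in B$. Delete these strings and their extensions from $\overline K$.
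The same proof shows that the family has no regular greatest member inside the
resulting language. So for properties defined from the plant alone, such as
conormality and strong disjunctive coobservability, the supremal sublanguage
can be nonregular even when controllability is not imposed.
\end{rem}

\begin{rem}\label{rem:easy}
In (a) we may assume that the machine makes at least three moves, so that no
$E$-path of length at most two joins $S$ to $B$. Let a controller $i$ of
$\sigma_1$ disable its first occurrence exactly when $c_i(w)$ is $E$-related
to a word of $B$, and let everything else be enabled. Then $\bot$ never
occurs, and no $w$ with $c_1(w)\in S$ is stopped. Every instance in (a) thus
has a nonempty, regular, coobservable solution, whatever the machine does.
\end{rem}

\section{Algorithms Not Based on Union}\label{sec:promise}

One might accept that the supremal relatively coobservable behavior cannot be
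computed, and look for an algorithm that returns some solution at least as
large. The next theorem excludes this in a large class of architectures. The
class includes architectures with no public events, where a pivot exists
trivially.

\begin{thm}\label{thm:promise}
Suppose that $\Sigma_{o,1}$ and $\Sigma_{o,2}$ are incomparable, and that
there are events $a\notin\Sigma_{o,2}$ and $b\notin\Sigma_{o,1}$ with
$\I(a)=\{1\}$ and $\I(b)=\{2\}$. Then no algorithm that halts on all instances
distinguishes
\begin{itemize}
\item[(i)] instances with a nonempty regular solution that is relatively
coobservable for the ambient $L_m$, from
\item[(ii)] instances with no nonempty solution.
\end{itemize}
\end{thm}

\begin{proof}
Take the word graph of Lemma~\ref{lem:tm}. Let $x_0,x_1,x_2$ be copies of an
event in $\Sigma_{o,1}\setminus\Sigma_{o,2}$, and $y_0,y_1$ copies of an event
in $\Sigma_{o,2}\setminus\Sigma_{o,1}$. For $(c,e)\in E$, with bits
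$c_1,\dots,c_n$ and $e_1,\dots,e_n$, write
\[
\langle c,e\rangle=x_{c_1}y_{e_1}\cdots x_{c_n}y_{e_n}x_2 .
\]
Let $L_m$ consist of all $\langle c,e\rangle ab$ and $\langle c,e\rangle ba$,
together with the $\langle c,e\rangle$ for which $c\notin S$. Obtain $K$ by
deleting $\langle c,e\rangle ab$ and $\langle c,e\rangle ba$ for $c\in B$.

Suppose that the machine accepts, and let $Y$ be the union of the components
that meet $S$. Obtain $K'$ from $L_m$ by keeping the continuations $ab$ and
$ba$ only for $c\in Y$. Then $K'\subseteq K$ is nonempty, regular and
$L_m$-closed. Its closure contains every $\langle c,e\rangle$, so it is
controllable. Before $a$ occurs, supervisor $1$ has observed $c$. Before $b$
occurs, supervisor $2$ has observed $e$. Since $c\in Y$ if and only if
$e\in Y$, the closure is relatively coobservable. Thus (i) holds.

Suppose that the machine rejects, and that $M$ is the closure of a nonempty
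solution. By controllability $M$ contains every $\langle c,e\rangle$.
Supervisor $1$ does not observe $b$, so whether $a$ is enabled after
$\langle c,e\rangle$ or $\langle c,e\rangle b$ is one predicate $\alpha(c)$.
Likewise the enablement of $b$ is a predicate $\beta(e)$. If
$\langle c,e\rangle a\in M$, then $\langle c,e\rangle ab\in M$, as this is its
only marked extension. The same holds with $a$ and $b$ exchanged. Hence
$\alpha(c)\Leftrightarrow\beta(e)$ for all $(c,e)\in E$.

Since $E$ is reflexive, $\alpha$ is constant on components. It is true on $S$,
because $\langle c,c\rangle$ is unmarked there. It is false on $B$, because
$\langle c,c\rangle a\notin\overline K$ there. This contradicts
Lemma~\ref{lem:tm}, so (ii) holds. The conclusion follows from recursive
inseparability, as before.
\end{proof}

An algorithm that always returned a generator for a (possibly empty) solution
containing all relatively coobservable solutions would distinguish (i) from
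(ii) by an emptiness test. Smaller ambient languages only weaken relative
coobservability, so they do not avoid this conclusion.

\section{Guideway}\label{sec:guide}

In the Guideway architecture of \cite{CZW16}, supervisor $1$ observes every
event except $13$, and supervisor $2$ every event except $23$. The
controllable sets are
\[
\Sigma_{c,1}=\{11,13,15,23\},\qquad\Sigma_{c,2}=\{13,21,23,25\}.
\]
The observable sets are incomparable, and the public events $11$ and $21$ have
different sole controllers. So there is no pivot, and no concept is effective
on all instances. Giving supervisor $1$ a sensor for $13$ makes supervisor $2$
a pivot. Giving it control of $21$ and $25$ makes supervisor $1$ a pivot.

For relative coobservability the failure is visible in a four-state plant that
uses no copies. Let $w_k$ be the prefix of length $k$ of $(23.13)^\omega$, and
$\rho_t$ the prefix of length $t$ of $(11.21)^\omega$. With the public
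uncontrollable event $10$, put
\[
C=L_m=L=\overline{\{w_k.10.\rho_t\mid k,t\ge0\}} .
\]
Let $K$ consist of the strings of $L$ that do not begin with $10.11$. We claim
that the supremal relatively coobservable sublanguage of $K$ is
\[
M=\overline{\{w_k.10.\rho_t\mid t\le k\}} .
\]

Supervisor $1$ confuses exactly the pairs $w_{2n+1},w_{2n+2}$, and controls
the $t$th event of $\rho_t$ for odd $t$. Supervisor $2$ confuses exactly the
pairs $w_{2n},w_{2n+1}$, and controls that event for even $t$. In both cases
the condition $t\le k$ has the same truth value on each confused pair. The
events $13$ and $23$ are never disabled. So $M$ is relatively coobservable.

If a relatively coobservable sublanguage of $K$ were not contained in $M$, its
closure would contain $w_k.10.\rho_{k+1}$ for some least $k$. The
specification gives $k\ge1$. The controller of the last event confuses $w_k$
with $w_{k-1}$, so the closure would also contain $w_{k-1}.10.\rho_{k+1}$ and
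its prefix $w_{k-1}.10.\rho_k$. This contradicts the choice of $k$ and proves
the claim.

The language $M$ is not regular, so Algorithm~1 of \cite{CZW16} cannot
terminate on this input. The termination argument there assumes that each pass
only removes states and transitions. But each pass may first refine the
generator by a subset construction \cite{CZW15}, and the refinements for
different projections need not stabilize. This does not affect the computation
reported in \cite{CZW16} for the two-vehicle plant, whose language is finite.

\section{Conclusions}\label{sec:concl}

We have classified the union-closed families of conjunctively coobservable
languages. We have also determined the architectures that admit an effective
union-closed property containing the regular conormal languages, under any
fusion of finite-valued decisions and with copies of events allowed. They are
the architectures with a pivot, where centralized normality suffices. For the
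architectures of Theorem~\ref{thm:promise}, no terminating algorithm matches
relative coobservability, whether or not it relies on closure under union.

One question remains open. In an architecture without a pivot, can an
algorithm that gives up closure under union always return a finite-state
solution containing every conormal solution? Remark~\ref{rem:easy} shows that
the instances used here cannot settle it.

\end{document}
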